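# The Regret of Greedy Learning in Limit Order Book Trade Execution, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trader repeatedly liquidates a position with market orders while learning the Markov chain that drives the bid price. Akbarzadeh, Tekin and van der Schaar proved that their greedy algorithm, GLOBE, has bounded regret. Their bound is inversely quadratic in the smallest policy gap, diverges when a market state is rare, and can be exponential in the length of a round. We determine the expected regret of GLOBE up to an additive constant, in every market and after any number of rounds. The formula involves only the gap and the Cramér–Rao variance of each trading decision. In units of the cost scale of a round, its error is at most an absolute multiple of the squared number of market states, whatever the gaps, visiting probabilities and round length. We deduce gap-dependent and minimax bounds whose leading constants no algorithm can improve, and show that GLOBE is locally asymptotically optimal around every market. We also prove bounded regret for general action sets and costs.**

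***Index Terms*—Limit order book, exogenous Markov decision process, online learning, bounded regret, Berry–Esseen bound.**

## I. Introduction

A trader who must sell a block of shares by a deadline has to decide, at each opportunity, whether to accept the current bid or to wait. The right choice depends on price dynamics that are usually unknown. When the task recurs, these dynamics can be learned, and the cost of learning is measured by the regret against a trader who knows them.

In the model of [1], each round has $L$ time slots, and the market state is a Markov chain that the trader does not influence. The GLOBE algorithm estimates the transition matrix and acts as if the estimate were correct. The main result, [1, Theorem 2], is that after any number $R$ of rounds,

$$\mathbb E[\mathrm{Reg}(R)]\le\left(1+\Big(\frac{12}{\epsilon e}\Big)^3+\frac{81(N^r)^3H^2}{\epsilon\,\Delta_{\min}^2}\right)\Delta_{\max}.\tag{1}$$

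Here $\epsilon$ is the smallest positive probability of visiting a state before the last slot, and $N^r$ is the number of estimated transition probabilities. The constant $H$ bounds weighted sums of the coefficients of the Q-values, viewed as polynomials in these probabilities. The extreme gaps of suboptimal policies are $\Delta_{\min}$ and $\Delta_{\max}$.

This bound does not reveal the actual size of the regret. Even for a random walk with drift, it is exponential in $L$. We replace it with a two-sided formula. When the trading task is the same in every round, the formula gives

$$\lim_{R\to\infty}\mathbb E[\mathrm{Reg}(R)]=\frac12\sum_{j:\,d_j\ne0}w_l\,\frac{\mu_jv_j}{|d_j|}+O(N^rB).$$

The sum runs over decisions $j=(l,m)$, each consisting of a slot and a market state. Decision $j$ has weight $w_l$, probability $\mu_j$, expected price change $d_j$ and Cramér–Rao variance $v_j$. The quantity $B$ is the cost scale of a round, and the implied constant is absolute.

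Our contributions are the following.

- We determine the regret of GLOBE within $O(N^rB)$ for every $R$, without changing the algorithm or its model (Theorem 1).
- We improve (1) to $B^2/(8\Delta_{\min})+O(N^rB)$, and obtain an $O(\sqrt R)$ bound with no logarithmic factor (Corollary 1).
- We prove a matching local lower bound for all algorithms (Theorem 2). It shows that our leading constants, including $1/8$, are optimal.
- We prove bounded regret for arbitrary finite action sets and bounded costs (Theorem 3). This covers GLOBE+, which performed best in the experiments of [1] but was not analyzed there.

Section II reviews earlier work. Sections III–V recall the model, the optimal policy and the algorithm. Section VI contains the regret analysis, Section VII works out examples, and Section VIII concludes. Longer proofs are in the appendices.

## II. Related Work

### A. Limit Order Book

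Execution with known dynamics is studied in [2], [3], and Q-learning is applied to execution in [4], [5]. The closest work is [1], from which we take the model, the form of the optimal policy and the algorithm. We know of no sharper bounded-regret result for this model than (1).

### B. Reinforcement Learning

The model is an exogenous Markov decision process (MDP). Independent exogenous inputs are treated in [6]. For Markov inputs, [7] and [8] prove $\tilde O(\sqrt R)$ regret without exploration, with polynomial dependence on the horizon. A lower bound of order $\sqrt{|\mathcal M|R}$, where $\mathcal M$ is the set of exogenous states, also appears in [8]. Horizon-free regret for time-homogeneous MDPs is obtained in [9].

These results cover broader models than our Theorem 1, but they are worst-case bounds that grow with $R$. Table I compares them with ours. The variance reduction gained by pooling transitions, which our $v_j$ reflects, is studied asymptotically in [10].

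**TABLE I.** Regret bounds with the cost scale of a round normalized to one. In the third row, $n_s$ counts joint inventory–market states and $n_a$ counts actions.

| Work | Model | Upper bound | Two-sided on each instance |
|---|---|---|---|
| [1] | Execution | (1) | No |
| [8] | Exogenous MDP | $\tilde O(L\sqrt{\lvert\mathcal M\rvert R}+L^2\lvert\mathcal M\rvert^2)$ | No |
| [9] | Homogeneous MDP | $\tilde O(\sqrt{n_sn_aR}+n_s^8n_a^3)$ | No |
| This paper | Execution | $O(\min\{1/\Delta_{\min},\sqrt{\lvert\mathcal M\rvert R}\}+\lvert\mathcal M\rvert^2)$ | Yes |

### C. Counting the Errors of an Estimator

The expected number of times that a sample mean misses its target by a given margin is studied in [11]–[13]. Hjort and Fenstad [14], [15] give first- and second-order asymptotics for other estimators, as the margin vanishes under a fixed distribution. We need a nonasymptotic version that is uniform over Markov chains. Our Lemma 4 provides it, and is related to the normal approximations for nonlinear statistics in [16], [17].

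Our lower bound follows the local asymptotic approach to plug-in decisions of [18]. The function $\Psi$ below also governs the symmetric two-armed bandit [19].

## III. Problem Formulation

### A. Notation

Rounds are indexed by $\rho$ and slots by $l\in\{1,\dots,L\}$, where $L\ge2$. The indicator function is $\mathbb I$, and the standard normal distribution function is $\Phi$. The letter $c$ denotes an absolute constant that may change from line to line. For $x\ge0$, let

$$\Psi(x):=x\int_0^1\Phi(-x\sqrt y)\,dy,\qquad \Psi^*:=\max_x\Psi(x)\approx0.265.$$

The function $x\Psi(x)=\int_0^{x^2}\Phi(-\sqrt y)\,dy$ increases to $1/2$.

### B. States and State Transitions

The market states form a finite set $\mathcal M\subset\mathbb Z$ that contains $0$ and has range $D:=\max\mathcal M-\min\mathcal M$. In each round, the path $(M_1,\dots,M_L)$ starts at $0$ and follows an unknown stochastic matrix $P$. Paths are independent across rounds and are unaffected by trading.

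A *decision* is a pair $j=(l,m)$ with $l<L$ and $\mu_j:=\mathbb P(M_l=m)>0$. In sums over $j$, the letter $l$ denotes the slot of $j$. We write $\mathbb P_j$ and $\mathbb E_j$ for the law of $(M_l,\dots,M_L)$ given $M_l=m$ and its expectation. The number of decisions at slot $l$ is $S_l$.

Let $\mathcal M^r$ be the set of states that can occur before slot $L$. Put $S:=|\mathcal M^r|$ and $N^r:=S|\mathcal M|$. Let $\deg(s)$ be the number of states $s'$ with $P(s,s')>0$. Sums over $s$ run over $\mathcal M^r$. Define

$$\Lambda:=\min\{S,L\},\qquad\Gamma:=\sum_s(\deg(s)+\Lambda)\le2N^r.$$

### C. Actions and Cost Function

Each round has a trade vector $X=(W,p_r,\sigma,b)$ from a finite set $\mathcal X$. Its entries are the inventory, reference price, volatility and spread. The Almgren–Chriss schedule [3] supplies caps $A_l(X)\ge0$. The only property of the caps that we use is $\sum_{l<L}A_l(X)\le W$.

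At slot $l<L$, the trader observes $M_l$ and sells $a_l=z_lA_l(X)$ shares, where $z_l\in[0,1]$. The remainder $a_L$ is sold at slot $L$. The cost of the round is the implementation shortfall

$$\sum_{l=1}^L\frac{a_l(b/2-\sigma M_l)}{Wp_r}=\frac{b/2-\sigma M_L}{p_r}+\sum_{l<L}w_l(X)z_l(M_L-M_l),\tag{2}$$

where $w_l(X):=\sigma A_l(X)/(Wp_r)$. Put

$$\bar w_l:=\max_{X\in\mathcal X}w_l(X),\qquad B:=D\sum_{l<L}\bar w_l.$$

If the proportions $A_l/W$ are the same for all $X$, then $B\le D\max_X\sigma/p_r$ for every $L$.

### D. Learning and the Regret

For a fixed sequence $X_1,X_2,\dots$, the expected regret $\mathbb E[\mathrm{Reg}(R)]$ is the expected cost of the first $R$ rounds minus that of an optimal trader who knows $P$.

The gap of a policy is its excess expected cost in one round. We let $\Delta_{\min}$ be the smallest positive gap over all $X\in\mathcal X$ and all policies that choose $a_l\in\{0,A_l\}$ as a function of $(l,M_l)$. Minima over empty sets are infinite.

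## IV. Form of the Optimal Policy

Let $f_k(s):=\sum_{s'}P^{L-k}(s,s')s'$. The expected remaining price change at $j=(l,m)$ is

$$d_j:=f_l(m)-m,$$

and $d_{\min}$ denotes the smallest nonzero $|d_j|$.

By the Markov property, $M_L-M_l$ may be replaced by $d_{(l,M_l)}$ when taking the expectation of (2). It is therefore optimal to sell $A_l$ when $d_j\le0$ and nothing otherwise, which is [1, Theorem 1]. The same computation shows that every algorithm satisfies

$$\mathbb E[\mathrm{Reg}(R)]=\sum_{j=(l,m)}\sum_{\rho=1}^Rw_l(X_\rho)|d_j|\;\mathbb E\Big[\mathbb I(M_l^\rho=m)\,\big|z_l^\rho-\mathbb I(d_j\le0)\big|\Big].\tag{3}$$

## V. The Learning Algorithm

After $n$ rounds, let $N(s,s')$ count the observed transitions from $s$ to $s'$ over all slots, and let $N(s):=\sum_{s'}N(s,s')$.

> **Algorithm 1: GLOBE [1], round $n+1$.**
>
> 1. Set $\hat P(s,s')=N(s,s')/N(s)$ if $N(s)>0$. Make all other rows uniform.
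> 2. Compute $\hat d_{j,n}$ as $d_j$, with $\hat P$ in place of $P$.
> 3. At slot $l<L$, sell $A_l$ if $\hat d_{(l,M_l),n}\le0$, and sell nothing otherwise.
> 4. Sell the remainder at slot $L$ and update the counts.

By Section IV, this policy is optimal for $\hat P$. Let $E_{j,n}$ be the event that $\mathbb I(\hat d_{j,n}\le0)\ne\mathbb I(d_j\le0)$. Since rounds are independent, (3) becomes

$$\mathbb E[\mathrm{Reg}(R)]=\sum_j\sum_{\rho=1}^Rw_l(X_\rho)\mu_j|d_j|\,\mathbb P(E_{j,\rho-1}).\tag{4}$$

## VI. Regret Analysis

We write $\hat d_{j,n}-d_j$ as a sample mean plus a quadratic remainder. The remainder changes the expected number of errors at decision $j$ by at most a multiple of $1/|d_j|$. Each error costs a multiple of $|d_j|$, so the gap cancels. Rare decisions have larger remainders, but (4) weights them by $\mu_j$, and this removes the dependence on $\epsilon$.

### A. Estimation Error

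Let $K(s)$ count the visits to $s$ in slots $1,\dots,L-1$ of a round. Define

$$\nu(s):=\mathbb EK(s),\qquad q(s):=\mathbb P(K(s)>0),\qquad G(s):=\sum_{i=0}^{L-2}P^i(s,s).$$

Let $\nu_j(s)$ and $q_j(s)$ be the analogues of $\nu(s)$ and $q(s)$ for slots $l,\dots,L-1$ under $\mathbb P_j$. Put

$$\alpha_j(s):=\max\Big\{\frac{\nu_j(s)}{\nu(s)},\frac{q_j(s)}{q(s)}\Big\},\qquad\Gamma_j:=\sum_s\alpha_j(s)(\deg(s)+\Lambda).$$

Summing over the decisions of one slot gives $\sum\mu_j\nu_j(s)\le\nu(s)$ and $\sum\mu_jq_j(s)\le q(s)$. Hence

$$\sum_{j\text{ at slot }l}\mu_j\Gamma_j\le2\Gamma.\tag{5}$$

The first lemma controls the visit counts uniformly in $L$.

**Lemma 1:** For every $s\in\mathcal M^r$, we have $q(s)G(s)\le2\Lambda\nu(s)$ and $q(s)\mathbb E[K(s)^2]\le4\Lambda\nu(s)^2$.

The proof is in Appendix A.

Let $\mathcal T$ be the space of functions $u(s,s')$, defined for $s\in\mathcal M^r$ and $P(s,s')>0$, such that $\sum_{s'}P(s,s')u(s,s')=0$ for each $s$. Set

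$$|u|_s^2:=\sum_{s'}P(s,s')u(s,s')^2,\qquad\langle u,u'\rangle:=\sum_{s,s'}\nu(s)P(s,s')u(s,s')u'(s,s').$$

This inner product is the Fisher information of one round. The sum $Y_l(u):=\sum_{k=l}^{L-1}u(M_k,M_{k+1})$ consists of martingale differences, so

$$\mathbb E_jY_l(u)=0,\qquad\mathbb E_j[Y_l(u)^2]=\sum_s\nu_j(s)|u|_s^2.\tag{6}$$

If $u$ vanishes outside row $s$, then $Y_l(u)=0$ unless $s$ is visited. In that case, the Cauchy–Schwarz inequality gives

$$\mathbb E_j|Y_l(u)|\le\sqrt{q_j(s)\nu_j(s)}\;|u|_s.\tag{7}$$

For $j=(l,m)$, define $\phi_j\in\mathcal T$ and the variance $v_j$ by

$$\phi_j(s,s'):=\frac1{\nu(s)}\sum_{k=l}^{L-1}P^{k-l}(m,s)\big(f_{k+1}(s')-f_k(s)\big),\qquad v_j:=\langle\phi_j,\phi_j\rangle.$$

Conditioning the $k$th term of $M_LY_l(u)$ on the path up to slot $k+1$ yields

$$\mathbb E_j[M_LY_l(u)]=\langle\phi_j,u\rangle\qquad(u\in\mathcal T).\tag{8}$$

Thus $\phi_j$ is the gradient of $d_j$ in the Fisher metric, and $v_j$ is the Cramér–Rao variance for estimating $d_j$. Let $\psi_j:=Y_1(\phi_j)$. By (6) at the decision $(1,0)$, it has mean zero and variance $v_j$.

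**Lemma 2:** Every decision satisfies $\mu_jv_j\le\mathrm{Var}_j(M_L)\le D^2/4$ and $\mathbb E|\psi_j|^3\le9D\Gamma_jv_j$.

The proof is in Appendix B.

After $n\ge1$ rounds, let $\bar\psi_{j,n}$ be the average of $\psi_j$ over the observed paths. Let $\hat{\mathbb P}_j$ be the counterpart of $\mathbb P_j$ under $\hat P$. Define

$$\eta(s):=\frac{N(s)}{n\nu(s)}-1,\qquad\xi(s,s'):=\frac{N(s,s')-N(s)P(s,s')}{n\nu(s)P(s,s')},$$

$$U_{j,n}:=\sum_s\big(\nu_j(s)|\xi|_s^2+q_j(s)\eta(s)^2\big).$$

Almost surely, $\xi\in\mathcal T$ and $\langle\phi_j,\xi\rangle=\bar\psi_{j,n}$. The following expansion holds at every sample size, even before all states have been seen.

**Lemma 3:** Almost surely,

$$\big\|\hat{\mathbb P}_j-(1+Y_l(\xi))\mathbb P_j\big\|_1\le49U_{j,n},\tag{9}$$

$$|\hat d_{j,n}-d_j-\bar\psi_{j,n}|\le25DU_{j,n}.\tag{10}$$

Moreover, $U_{j,n}=\|n^{-1}\sum_{i\le n}Z_i\|^2$ for i.i.d. centered Euclidean vectors $Z_i$, where $Z_i$ is a fixed function of the path of round $i$ and $\mathbb E\|Z_1\|^2\le4\Gamma_j$.

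The proof is in Appendix C.

The next lemma counts the errors of any statistic with such an expansion. It needs only a second moment of $Z_i$. This matters because rare transitions make the higher moments arbitrarily large.

**Lemma 4:** Let $(\psi_i,Z_i)$ be i.i.d. centered pairs of a real variable and a Euclidean vector, with sample means $\bar\psi_n$ and $\bar Z_n$. Let $t,\beta>0$ and suppose that $\mathbb E\|Z_1\|^2\le\beta$.

(a) We have $\sum_{n\ge1}\mathbb P(\|\bar Z_n\|^2\ge t)\le c\beta/t$.

(b) Suppose also that $\mathbb E\psi_1^2=v$ and $\mathbb E|\psi_1|^3\le\beta v$. If the events $E_n$ satisfy

$$\{\bar\psi_n>t+\|\bar Z_n\|^2\}\subset E_n\subset\{\bar\psi_n\ge t-\|\bar Z_n\|^2\},$$

then

$$\sum_{n\ge1}\big|\mathbb P(E_n)-\Phi(-t\sqrt{n/v})\big|\le1+c\beta/t,$$

where the Gaussian term is read as zero if $v=0$.

The proof is in Appendix D.

### B. The Regret of GLOBE

Let $\mathcal J^+$ be the set of decisions with $d_j\ne0$ and $v_j>0$. We can now state the main result.

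**Theorem 1:** There is an absolute constant $c$ such that, for every $P$, $L$, $R$ and sequence of trade vectors, GLOBE satisfies

$$\left|\mathbb E[\mathrm{Reg}(R)]-\sum_{j\in\mathcal J^+}\sum_{\rho=1}^Rw_l(X_\rho)\mu_j|d_j|\,\Phi\Big(-|d_j|\sqrt{\rho/v_j}\Big)\right|\le c\,\Gamma B.\tag{11}$$

If the trade vector is the same in all rounds, then

$$\left|\mathbb E[\mathrm{Reg}(R)]-\sum_{j\in\mathcal J^+}w_l\mu_j\sqrt{v_jR}\;\Psi\Big(|d_j|\sqrt{R/v_j}\Big)\right|\le c\,\Gamma B,\tag{12}$$

$$\left|\lim_{R\to\infty}\mathbb E[\mathrm{Reg}(R)]-\sum_{j\in\mathcal J^+}\frac{w_l\mu_jv_j}{2|d_j|}\right|\le c\,\Gamma B.\tag{13}$$

*Proof:* Fix $j$ with $d_j\ne0$. Apply Lemma 4(b) to $-\mathrm{sign}(d_j)\psi_j$ and to the vectors of Lemma 3 multiplied by $5\sqrt D$, with $t=|d_j|$ and $\beta=100D\Gamma_j$. Lemmas 2 and 3 give the moment conditions, and (10) gives the required inclusions for $E_{j,n}$.

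The first round adds at most $1$ to the resulting sum. Shifting the index of the decreasing Gaussian terms adds at most $1/2$. Therefore

$$\sum_{\rho\ge1}\Big|\mathbb P(E_{j,\rho-1})-\Phi\Big(-|d_j|\sqrt{\rho/v_j}\Big)\Big|\le3+\frac{cD\Gamma_j}{|d_j|}.\tag{14}$$

Multiply by $\bar w_l\mu_j|d_j|$ and sum over $j$. By (4), (5) and $|d_j|\le D$, this proves (11).

For $j\in\mathcal J^+$, the sum $\sum_{\rho\le R}|d_j|\Phi(-|d_j|\sqrt{\rho/v_j})$ is at most, and within $|d_j|/2$ of,

$$\int_0^R|d_j|\,\Phi\Big(-|d_j|\sqrt{y/v_j}\Big)dy=\sqrt{v_jR}\;\Psi\Big(|d_j|\sqrt{R/v_j}\Big).\tag{15}$$

This proves (12). The right side of (15) increases to $v_j/(2|d_j|)$, which proves (13). ∎

**Corollary 1:** For every sequence of trade vectors, GLOBE satisfies

$$\mathbb E[\mathrm{Reg}(R)]\le\min\left\{\frac{D^2\sum_l\bar w_l^2}{8\Delta_{\min}},\ \ \frac{D^2\sum_l\bar w_lS_l}{8d_{\min}},\ \ \frac{\Psi^*D}2\sum_l\bar w_l\sqrt{S_lR}\right\}+c\,\Gamma B.\tag{16}$$

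The first entry is at most $B^2/(8\Delta_{\min})$, and the third is at most $\frac12\Psi^*B\sqrt{SR}$.

*Proof:* Replace $w_l(X_\rho)$ by $\bar w_l$ in (11). By (15) and Lemma 2, decision $j$ contributes at most

$$\bar w_l\min\Big\{\frac{D^2}{8|d_j|},\ \frac{\Psi^*D}2\sqrt{\mu_jR}\Big\}.$$

This gives the second entry directly. The third follows because $\sum\sqrt{\mu_j}\le\sqrt{S_l}$ within slot $l$.

For the first entry, suppose that $\bar w_l|d_j|>0$, and take a trade vector that attains $\bar w_l$. Reversing the optimal policy at $j$ alone produces a policy with gap $\bar w_l\mu_j|d_j|$. Hence $1/|d_j|\le\bar w_l\mu_j/\Delta_{\min}$. It remains to use $\sum\mu_j=1$ within each slot. ∎

*Remark 1:* The events $E_{j,n}$ do not involve the trade vectors. By (14), Corollary 1 therefore also holds when $X_\rho$ depends on earlier rounds, as it does when the volatility is estimated online.

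### C. Lower Bound

By (13), the regret is large when some decisions are almost tied. We show that no algorithm does better than GLOBE in this regime.

Fix $P$ and one trade vector for all rounds, and let $\mathcal J^0:=\{j:d_j=0,\ v_j>0\}$. For $h\in\mathcal T$ and large $R$, the formula

$$P_{h,R}(s,s'):=P(s,s')\big(1+h(s,s')/\sqrt R\big)$$

defines a stochastic matrix, with entries outside the domain of $h$ left unchanged. Write $\mathrm{Reg}_h(R)$ for the expected regret in this market, and set

$$F(h):=\sum_{j\in\mathcal J^0}w_l\mu_j\sqrt{v_j}\;\Psi\big(|\langle\phi_j,h\rangle|/\sqrt{v_j}\big).$$

Call a compactly supported probability measure $\lambda$ on $\mathcal T$ *symmetric* if it is invariant under reflection in $\phi_j^\perp$ for every $j\in\mathcal J^0$. The uniform distribution on any Fisher ball or sphere centered at zero is symmetric.

**Theorem 2:** Let $\lambda$ be symmetric. Every algorithm, even a randomized one that knows $P$, $\lambda$ and $R$, satisfies

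$$\liminf_{R\to\infty}\frac1{\sqrt R}\int\mathrm{Reg}_h(R)\,d\lambda(h)\ge\int F\,d\lambda.$$

For GLOBE, the limit exists and equals the right side.

The proof is in Appendix E.

### D. General Action Sets

GLOBE+ doubles the caps, so the inventory constraint couples its decisions and (3) fails. Lemma 3 still applies, because it describes the whole path law.

Suppose that each $X$ has a finite set of policies whose costs are known functions of the market path. Suppose also that, for each $X$, the costs of any two policies differ by at most $B_0$ on every path. Let $\Delta$ be the smallest positive gap. This setting allows nonlinear temporary price impact. For GLOBE and GLOBE+, we may take $B_0=D\max_X\sigma/p_r$.

**Theorem 3:** A trader who minimizes the expected cost under $\hat P$ in every round satisfies

$$\mathbb E[\mathrm{Reg}(R)]\le\min\big\{c\,\Gamma B_0^2/\Delta,\ \ 33B_0\sqrt{\Gamma R}\big\}.$$

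*Proof:* Take $j=(1,0)$, for which $\Gamma_j=\Gamma$. Let $r_n$ be the gap of the policy used in round $n+1$. This policy is optimal under $\hat P$, so $r_n\le B_0\min\{1,\|\hat{\mathbb P}_j-\mathbb P_j\|_1\}$. By (6) and (9), for $n\ge1$,

$$r_n\le B_0\min\big\{1,\sqrt{U_{j,n}}+49U_{j,n}\big\}\le8B_0\sqrt{U_{j,n}}.$$

The second bound follows from $r_0\le B_0$ and $\mathbb EU_{j,n}\le4\Gamma/n$.

Lemma 4(a) gives $\sum_{n\ge1}\mathbb P(r_n\ge y)\le c\Gamma B_0^2/y^2$. Since $r_n$ is either zero or at least $\Delta$,

$$\mathbb Er_n=\Delta\,\mathbb P(r_n\ge\Delta)+\int_\Delta^\infty\mathbb P(r_n\ge y)\,dy.$$

Summing over $n\ge1$ and adding $r_0\le B_0^2/\Delta$ proves the first bound. ∎

*Remark 2:* The coefficients that define $H$ in [1] include the terminal costs $(b/2-\sigma m)/p_r$ for all $m\in\mathcal M$. Thus $D\max_X\sigma/p_r\le2H$. For GLOBE, even Theorem 3 therefore improves (1) on every instance, by a factor of order at least $(N^r)^2\Delta_{\max}/(\epsilon\Delta_{\min})$.

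## VII. Illustrative Results

All examples are analytical and use a single trade vector.

### A. A Random Walk With Drift

Let the state move by $+1$ with probability $3/4$ and by $-1$ otherwise, and let all weights equal $w$. Then $\epsilon\le4^{-(L-2)}$, so the right side of (1) exceeds $64^{L-2}\Delta_{\max}$.

Here $d_j=(L-l)/2$ and $\mathrm{Var}_j(M_L)=3(L-l)/4$. By Lemma 2, each of the $L(L-1)/2$ terms in (13) is at most $3w/4$. Also, $\Delta_{\max}=wL(L-1)/4$, $B\le8\Delta_{\max}$ and $\Gamma=O(L^2)$. Theorem 1 bounds the regret by $O(L^2)\Delta_{\max}$.

### B. Optimality of the Leading Constants

Take $L=2$, $\mathcal M=\{-1,0,1\}$ and $P(0,\pm1)=1/2$. The only decision has $d_j=0$ and $v_j=1$. Let $\lambda$ be uniform on $\pm x\phi_j$, where $x>0$. Both perturbed markets have $\Delta_{\min}=w_1x/\sqrt R$. By Theorem 2, every algorithm has, in one of them, regret at least

$$(1-o(1))\,w_1\Psi(x)\sqrt R=(1-o(1))\,2x\Psi(x)\cdot\frac{D^2w_1^2}{8\Delta_{\min}}.$$

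Since $2x\Psi(x)\to1$, the constant in the first entry of (16) is optimal.

Next take $L=3$, $w_2>0$ and $\mathcal M=\{-J,0,1,\dots,k,J\}$ with $J>k$. For $1\le m\le k$, let

$$P(0,m)=1/k,\qquad P(m,\pm J)=(1\pm m/J)/2.$$

Then $\mathcal J^0=\{(2,m):1\le m\le k\}$, with $\mu_j=1/k$ and $v_j=k(J^2-m^2)$. The corresponding $\phi_j$ occupy different rows, so they are orthogonal. Hence the law of $h=x\sum_{j\in\mathcal J^0}\pm\phi_j/\sqrt{v_j}$, with independent fair signs, is symmetric.

Let $R\to\infty$ and then $J\to\infty$. The lower bound of Theorem 2 is asymptotic to $w_2\Psi(x)J\sqrt{kR}$, while $d_{\min}\sim xJ\sqrt{k/R}$. As $k\to\infty$, the ratios of this lower bound to the second and third entries of (16) tend to $2x\Psi(x)$ and $\Psi(x)/\Psi^*$. Each ratio has supremum $1$ over $x$, so these two constants are also optimal.

### C. Necessity of the Additive Term

In the last example, set $J=2k$, $w_1=w_2=w$ and $R=k$. Now let each $m\in\{1,\dots,k\}$ move deterministically to $J$ or to $-J$, according to an independent fair coin tossed once.

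The first visit to each $m$ costs any algorithm at least $wk/2$ on average, and the expected number of first visits is at least $k/2$. Some outcome of the coins therefore gives regret at least $wk^2/4$.

However, $v_{(2,m)}=0$, so the sum in (12) is only $O(wk^{3/2})$. Since $\Gamma B=O(wk^2)$, the error in Theorem 1 cannot be replaced by $o(\Gamma)B$ in general.

## VIII. Conclusion

We determined the regret of GLOBE up to an additive constant that involves neither the gaps nor the visiting probabilities. The resulting bounds have optimal leading constants, and GLOBE is locally asymptotically optimal around every market. We did not optimize the absolute constant $c$. It remains open whether the additive term can be reduced for dense transition matrices or long rounds, and whether GLOBE+ admits a two-sided formula.

## Appendix A: Proof of Lemma 1

Put $T=L-1$. Let $\tau$ be the number of transitions before the first visit to $s$, so that $q(s)=\mathbb P(\tau<T)$. We first show that

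$$t\,\mathbb P(\tau=t)\le(S-1)\,\mathbb P(\tau\le t)\qquad(0\le t<T).\tag{17}$$

This is an uncontrolled form of the horizon-truncation lemma of [9], and is related to the surprise bound of [20]. We include a short proof.

Fix $y\in\mathcal M^r\setminus\{s\}$ and define three sequences:

- $a_i$ is the probability that $y$ is first reached after $i$ transitions, before $s$ is reached.
- $r_i$ is the probability of going from $y$ to $y$ in $i$ transitions while avoiding $s$.
- $b_i$ is the probability that, starting from $y$, the state $s$ is first reached after $i$ transitions.

The expected number of visits to $y$ before $\tau$, on the event $\{\tau=t\}$, is the convolution $(a*r*b)_t$. Since $r_i\le1$ and $(a*b)_i\le\mathbb P(\tau=i)$, this is at most $\mathbb P(\tau\le t)$. Summing over $y$ proves (17).

Let $\omega:=\mathbb E(T-\tau)_+=\sum_{t<T}\mathbb P(\tau\le t)$. Summing (17) over $t<T$ gives $Tq(s)-\omega\le(S-1)\omega$. Thus $\omega\ge Tq(s)/S$.

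Put $G_k:=\sum_{i<k}P^i(s,s)$. By the strong Markov property, any $k$ consecutive slots contain at most $G_k$ visits to $s$ in expectation. Hence $G(s)\le\lceil T/k\rceil G_k\le2TG_k/k$ for $1\le k\le T$, and

$$\nu(s)=\mathbb E[G_{T-\tau};\,\tau<T]\ge\frac{G(s)\,\omega}{2T}\ge\frac{G(s)q(s)}{2S}.$$

Also, $q(s)G(s)\le L\nu(s)$, because $q(s)\le\nu(s)$ and $G(s)\le L$. This proves the first claim. Conditioning each pair of visits on the earlier one gives $\mathbb E[K(s)^2]\le2\nu(s)G(s)$, and the second claim follows. ∎

## Appendix B: Proof of Lemma 2

By (6), (8) and $\mu_j\nu_j(s)\le\nu(s)$,

$$v_j^2=\big(\mathbb E_j[(M_L-\mathbb E_jM_L)Y_l(\phi_j)]\big)^2\le\mathrm{Var}_j(M_L)\sum_s\nu_j(s)|\phi_j|_s^2\le\mathrm{Var}_j(M_L)\frac{v_j}{\mu_j}.$$

Since $M_L$ has range at most $D$, this proves the first claim.

Next, apply (8) with $u$ equal to row $s$ of $\phi_j$ and zero elsewhere. Subtract the midpoint of the range from $M_L$ and use (7). This gives

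$$\nu(s)|\phi_j|_s^2\le\frac D2\sqrt{q_j(s)\nu_j(s)}\;|\phi_j|_s.$$

By Lemma 1,

$$G(s)|\phi_j|_s^2\le\frac{D^2}4\alpha_j(s)^2\,\frac{q(s)G(s)}{\nu(s)}\le\frac{\Lambda D^2}2\alpha_j(s)^2.$$

The definition of $\phi_j$ also gives $|\phi_j(s,s')|\le D\alpha_j(s)$.

Let $Q:=\sum_{k<L}\phi_j(M_k,M_{k+1})^2$, so that $\mathbb EQ=v_j$. Given the path up to any slot, the expected sum of the remaining terms of $Q$ is at most $\sum_sG(s)|\phi_j|_s^2$. Expanding the square, we obtain

$$\mathbb EQ^2\le\Big(\max\phi_j^2+2\sum_sG(s)|\phi_j|_s^2\Big)v_j\le(1+\Lambda)D^2\Big(\sum_s\alpha_j(s)\Big)^2v_j\le D^2\Gamma_j^2v_j.$$

Burkholder's inequality [21] bounds the $L^4$ norm of a martingale by three times that of its square function. Thus $\mathbb E\psi_j^4\le81\,\mathbb EQ^2$, and

$$\mathbb E|\psi_j|^3\le(v_j\,\mathbb E\psi_j^4)^{1/2}\le9D\Gamma_jv_j.\qquad∎$$

## Appendix C: Proof of Lemma 3

Hold the data fixed. Call $s\in\mathcal M^r$ *good* if $\eta(s)\ge-1/2$, and *bad* otherwise. Define $u\in\mathcal T$ by $u=\xi/(1+\eta(s))$ on each good row $s$ and by $u=0$ on bad rows. Then $\hat P=P(1+u)$ on good rows, and $|u|_s\le2|\xi|_s$ on all rows.

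For a path of positive $\mathbb P_j$-probability, let

$$r:=\hat{\mathbb P}_j/\mathbb P_j,\qquad Y:=Y_l(u),\qquad Q:=\sum_{k=l}^{L-1}u(M_k,M_{k+1})^2.$$

Let $\mathcal B$ be the set of paths that visit a bad state in slots $l,\dots,L-1$.

Suppose that the path is outside $\mathcal B$ and $Q\le1/4$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$r=\prod_{k=l}^{L-1}\big(1+u(M_k,M_{k+1})\big)\ge e^{Y-Q}\ge1+Y-Q.$$

For every other path, we use $1+Y-r\le1+Y\le5/4+Y^2$. In all cases,

$$(1+Y-r)_+\le Y^2+5Q+\tfrac54\,\mathbb I(\mathcal B).$$

By (6), $\mathbb E_jY^2=\mathbb E_jQ\le4\sum_s\nu_j(s)|\xi|_s^2$. By the union bound, $\mathbb P_j(\mathcal B)\le4\sum_sq_j(s)\eta(s)^2$.

The signed measure $\hat{\mathbb P}_j-(1+Y)\mathbb P_j$ has total mass zero, and it is nonnegative outside the support of $\mathbb P_j$. Its norm is therefore

$$2\,\mathbb E_j(1+Y-r)_+\le48U_{j,n}.$$

Row $s$ of $\xi-u$ is row $s$ of $\xi$ multiplied by $\eta(s)/(1+\eta(s))$ if $s$ is good, and by $1$ if $s$ is bad. In both cases, the factor has absolute value at most $2|\eta(s)|$. By (7),

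$$\mathbb E_j|Y_l(\xi-u)|\le\sum_s2|\eta(s)|\sqrt{q_j(s)\nu_j(s)}\;|\xi|_s\le U_{j,n}.$$

Adding the last two estimates proves (9). To obtain (10), integrate $M_L$ minus the midpoint of the range against the signed measure in (9), and use (8).

Finally, $U_{j,n}$ is the squared norm of the vector with coordinates $\sqrt{\nu_j(s)P(s,s')}\,\xi(s,s')$ and $\sqrt{q_j(s)}\,\eta(s)$. This vector is an average of i.i.d. centered vectors, one for each round.

For $n=1$, the variable $N(s,s')-N(s)P(s,s')$ is a sum of martingale differences with total variance $\nu(s)P(s,s')(1-P(s,s'))$. Hence $\mathbb E|\xi|_s^2\le\deg(s)/\nu(s)$. Lemma 1 gives $\mathbb E\eta(s)^2\le4\Lambda/q(s)$. Together, these yield $\mathbb EU_{j,1}\le4\Gamma_j$. ∎

## Appendix D: Proof of Lemma 4

*Part (a).* This is a quantitative Hsu–Robbins–Erdős estimate [11], [12], which we prove by truncation. The indices $n<2\beta/t$ contribute at most $2\beta/t$.

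For the other indices, let $Z_i':=Z_i\,\mathbb I(\|Z_i\|\le n\sqrt t)$. Then $\|\mathbb EZ_1'\|\le\beta/(n\sqrt t)\le\sqrt t/2$. Expanding the fourth power gives

$$\mathbb E\Big\|\sum_{i\le n}(Z_i'-\mathbb EZ_i')\Big\|^4\le16n\,\mathbb E\|Z_1'\|^4+3n^2\beta^2.$$

By Markov's inequality,

$$\mathbb P(\|\bar Z_n\|^2\ge t)\le n\,\mathbb P(\|Z_1\|>n\sqrt t)+\frac{256\,\mathbb E\|Z_1'\|^4}{n^3t^2}+\frac{48\beta^2}{n^2t^2}.$$

For $y>0$, sums over positive integers satisfy $\sum_{n<y}n\le y^2$, $\sum_{n\ge y}n^{-3}\le2/y^2$ and $\sum_{n\ge y}n^{-2}\le2/y$. Apply the first two inside the expectations with $y=\|Z_1\|/\sqrt t$, and the third with $y=2\beta/t$. Each of the three terms sums to at most $c\beta/t$.

*Part (b).* If $v=0$, the claim follows from (a). Otherwise, put

$$x:=t\sqrt{n/v},\qquad\theta_n:=\frac\beta{\sqrt{nv}}(1+x)^{-6/5}.$$

Since $\theta_n$ decreases in $n$,

$$\sum_{n\ge1}\theta_n\le\frac{2\beta}t\int_0^\infty(1+x)^{-6/5}dx=\frac{10\beta}t.\tag{18}$$

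We use Nagaev's nonuniform Berry–Esseen inequality [22]. If $T$ is a sum of $k$ i.i.d. copies of $\psi_1$, then for all real $y$,

$$\big|\mathbb P(T\le y\sqrt{kv})-\Phi(y)\big|\le\frac{c\,\mathbb E|\psi_1|^3}{v^{3/2}\sqrt k\,(1+|y|)^3}.$$

It gives $|\mathbb P(\bar\psi_n>t)-\Phi(-x)|\le c\theta_n$. For $n/3\le k\le n$ and any interval $I$, it also gives

$$\mathbb P(T\in I)\le c\,\frac{|I|+\beta}{\sqrt{nv}},\quad\text{with an extra factor }(1+x)^{-3}\text{ if }I\subset[nt/2,\infty).\tag{19}$$

The events $E_n$ and $\{\bar\psi_n>t\}$ can differ only when $|\bar\psi_n-t|\le\|\bar Z_n\|^2$. It remains to show that the probabilities of this last event, summed over $n\ge2$, total at most $c\beta/t$.

Split the indices into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $T',T''$ be the block sums of the $\psi_i$, and let $\Sigma',\Sigma''$ be those of the $Z_i$. We have $\|\Sigma'+\Sigma''\|^2\le4\max\{\|\Sigma'\|^2,\|\Sigma''\|^2\}$. It therefore suffices to treat, for either labeling of the blocks, the event

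$$|T'+T''-nt|\le V,\qquad V:=4\|\Sigma'\|^2/n.$$

Here $\mathbb EV\le4\beta$, and $T''$ is independent of the first block. We cover the event by three cases.

*Case 1: $V>nt/4$.* If the first block has size $k$, then $\|\Sigma'/k\|^2>t/16$. For a fixed labeling, each $k$ arises from at most two values of $n$. By (a), these probabilities sum to at most $c\beta/t$.

*Case 2: $V\le nt/4$ and $|T'|\le nt/4$.* Given the first block, $T''$ must lie in an interval of length $2V$ inside $[nt/2,\infty)$. By (19), this case has probability at most $c\theta_n$.

*Case 3: $|T'|>nt/4$.* Let $a:=\sqrt{nv}\,(1+x)^{2/5}$. The probability that some $|\psi_i|$ exceeds $a$ is at most $n\beta v/a^3=\theta_n$. Outside that event, $T'$ equals $\tilde T:=\sum\psi_i\,\mathbb I(|\psi_i|\le a)$, where the sum is over the first block. By (19), this case has probability at most

$$\theta_n+\frac c{\sqrt{nv}}\,\mathbb E\big[(V+\beta)\,\mathbb I(|\tilde T|>nt/4)\big].\tag{20}$$

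We have $|\mathbb E\tilde T|\le nv/a\le a$. Write $\tilde T-\mathbb E\tilde T=\sum\zeta_i$, where the $\zeta_i$ are centered, $|\zeta_i|\le2a$ and $\mathbb E\zeta_i^2\le v$. In the following expansion, every term in which some index appears exactly once vanishes:

$$\mathbb E\Big[\|\Sigma'\|^2\Big(\sum\zeta_i\Big)^2\Big]\le n\,\mathbb E[\|Z_1\|^2\zeta_1^2]+n^2\big(\beta v+2\|\mathbb E[Z_1\zeta_1]\|^2\big)\le7n\beta a^2.$$

It follows that $\mathbb E[(V+\beta)\tilde T^2]\le c\beta a^2$. The expectation in (20) is thus at most

$$c\beta\min\Big\{1,\frac{a^2}{n^2t^2}\Big\}=c\beta\min\Big\{1,\frac{(1+x)^{4/5}}{x^2}\Big\}\le c\beta(1+x)^{-6/5}.$$

So Case 3 also has probability at most $c\theta_n$. Summing with (18) completes the proof. ∎

## Appendix E: Proof of Theorem 2

Expanding the path probabilities and using (8) shows that, under $P_{h,R}$, the expected price change at $j$ is

$$d_j+\langle\phi_j,h\rangle/\sqrt R+O(1/R).\tag{21}$$

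For large $R$, the support of the matrix, and hence $\Gamma$, is unchanged. The perturbed values of $\mu_j$ and $v_j$ converge to their values under $P$.

*GLOBE.* Divide (12) by $\sqrt R$. Terms with $d_j\ne0$ vanish in the limit because $\Psi(x)\le1/(2x)$. Terms with $v_j=0$ vanish because $\Psi$ is bounded. By (21), the remaining terms converge to $F(h)$. The third entry of (16) permits dominated convergence in $h$.

*Arbitrary algorithms.* Let $\mathrm{Reg}_{h,j}(R)\ge0$ be the contribution of decision $j$ to (3) under $P_{h,R}$. Fix $j=(l,m)\in\mathcal J^0$ and $h$ with $x:=\langle\phi_j,h\rangle/\sqrt{v_j}>0$. Let $h'$ be the reflection of $h$ in $\phi_j^\perp$, so that $\langle h-h',h-h'\rangle=4x^2$.

By (21), for large $R$, waiting at $j$ is optimal under $h$ and selling is optimal under $h'$. In both markets, the expected price change has absolute value $(x\sqrt{v_j}+o(1))/\sqrt R$.

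Let $\kappa_n$ be the sum, over all histories of $n$ rounds, of the smaller of their probabilities in the two markets. After averaging over the algorithm's randomization, $z_l^\rho$ is a $[0,1]$-valued function of the observed market history. The probabilities of the current partial path converge to those under $P$. Hence, uniformly in $\rho$,

$$\mathbb E_h[\mathbb I(M_l^\rho=m)z_l^\rho]+\mathbb E_{h'}[\mathbb I(M_l^\rho=m)(1-z_l^\rho)]\ge(\mu_j-o(1))\,\kappa_{\rho-1}.\tag{22}$$

The log-likelihood ratio of one round is $Y_1(h'-h)/\sqrt R+O(1/R)$, uniformly over paths. Under $h$, its variance is $(4x^2+o(1))/R$. Its exponential has mean one, so its mean is $-(2x^2+o(1))/R$.

Fix $y\in(0,1)$. By the Lindeberg central limit theorem, the log-likelihood ratio of $\lfloor yR\rfloor$ rounds converges in law to a normal variable $\chi$ with mean $-2x^2y$ and variance $4x^2y$. Therefore

$$\kappa_{\lfloor yR\rfloor}\to\mathbb E\min\{1,e^\chi\}=2\Phi(-x\sqrt y).$$

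Sum (22) over $\rho$ and apply dominated convergence in $y$. This gives

$$\liminf_{R\to\infty}\frac{\mathrm{Reg}_{h,j}(R)+\mathrm{Reg}_{h',j}(R)}{2\sqrt R}\ge w_l\mu_j\sqrt{v_j}\;\Psi(|x|).$$

The same inequality holds for $x<0$ by exchanging $h$ and $h'$, and it is trivial for $x=0$. Integrate it against $\lambda$, using Fatou's lemma and invariance under the reflection. Summing over $j\in\mathcal J^0$ proves the theorem. ∎
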